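# Diffusion in an Incompressible Random Velocity Field: The Wedge of Eigenvalues at Arbitrary Disorder Strength

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a lattice Fokker-Planck operator for diffusion in a quenched, incompressible Gaussian flow, in dimension $d\ge3$. The sites are pores whose volumes are independent and uniform on a fixed interval, which may be arbitrarily narrow. We prove that, at any fixed flow strength, all but a vanishing fraction of the eigenvalues $x+iy$ near the origin lie in a wedge of width proportional to $|x|^{d/2}$, and fill it uniformly in $y$. The boundary and density are those predicted by Chalker and Wang for weak disorder, with the molecular diffusivity replaced by the effective one. The strength of the flow is not renormalized.

A diffusion that violates detailed balance can relax through modes that oscillate as they decay, so that the spectrum of its generator leaves the real axis. We determine how far it does so, at low frequency, for particles in a steady random flow. On $\mathbb Z^d$, let

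$$\mu_u\,\partial_t n_u=(Ln)_u\equiv\sum_{v\sim u}(D+V_{vu}^+)(n_v-n_u),\qquad \mathcal L_{fp}=\mu^{-1}L. \tag{1}$$

Here $V_{vu}=-V_{uv}$ is a divergence-free flux, $V^+=\max(V,0)$, and $\mu_u$ is the volume of the pore at $u$. This is the upwind discretization of advection and diffusion in a porous medium.

Chalker and Wang [1,2] studied the continuum operator by combining Hermitization [3] with the self-consistent Born approximation (SCBA). For weak disorder they predicted a density of eigenvalues $\rho(x)$ in the region $x<0$, $|y|<y_B(x)$, and zero elsewhere, with

$$y_B(x)=\frac{\pi S_d\Gamma_1}{2D_*}\Big(\frac{|x|}{D_*}\Big)^{d/2},\qquad \rho(x)=\frac{D_*}{(2\pi)^{d+1}\Gamma_1|x|}, \tag{2}$$

and $D_*=D$. Here $\Gamma_1$ is the strength of the incompressible part of the flow and $S_d$ is the area of the unit sphere.

Recent work on the model still uses the SCBA [4], and we know of no proof of (2) at any disorder strength. Homogenization for divergence-free drifts [5] resolves the scale $|y|\sim|x|$, on which the wedge collapses to a line. The SCBA has been justified for the Hermitian Anderson model at weak coupling [6]. Explicit non-Hermitian eigenvalue densities have been established for chains [7] and for band matrices of growing bandwidth [8].

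Two difficulties separate these results from (2). The disorder is not small, and the Hermitized resolvent does not by itself control very small singular values. In this paper we treat the first by homogenizing only the short wavelengths. We treat the second by showing that the Hermitized determinant is nearly minimal among imaginary gauge transformations.

We take independent centred Gaussians of variance $\Gamma=(2\pi)^d\Gamma_1$ on the edges, and let $V$ be their orthogonal projection onto divergence-free fields. This is the normalization of Ref. [1]. The $\mu_u$ are uniform on $[1-b,1+b]$, and independent of each other and of $V$. The system $\Omega$ is either a cube of side $N$ with absorbing boundary, meaning a principal submatrix of (1), or a torus of side $N$, on which the constant mode of $V$ is removed. Let $\omega_j$ be the eigenvalues of $\mathcal L_{fp}$ on $\Omega$.

**Theorem.** *Fix $d\ge3$, $D>0$, $\Gamma_1>0$ and $0<b<1$. There is $D_*\in[D,\infty)$ such that, for every bounded continuous $f$ on $\mathbb R^2$,*

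$$\lim_{m\to0}\ \sup_{N\ge m^{-100d^2}}\mathbb E\left|\frac1{(mN)^d}\sum_{|\omega_j|\le m^2}f\Big(\frac{\operatorname{Re}\omega_j}{m^2},\frac{\operatorname{Im}\omega_j}{m^d}\Big)-\int_{-1}^0\!dx\int_{-y_B(x)}^{y_B(x)}\!\!dy\,\rho(x)f(x,y)\right|=0,$$

*with $y_B$ and $\rho$ given by (2). The constant $D_*$ is the effective diffusivity: if $X_t$ is the walk generated by $L$ and $\tau$ is an independent unit exponential time, then $\mathbb E\,e^{imk\cdot X_{\tau/m^2}}\to(1+D_*k^2)^{-1}$.*

In particular, the thermodynamic limit may be taken before the low-frequency limit.

We begin with two facts about a general matrix $A$ indexed by a finite set $\Omega$. Put

$$H=\begin{pmatrix}0&A\\A^\dagger&0\end{pmatrix},\qquad \mathcal G(\eta)=(H-i\eta)^{-1},\qquad F_\eta(\phi)=\tfrac12\log\det(A_\phi^\dagger A_\phi+\eta^2),$$

where $A_\phi=e^\phi Ae^{-\phi}$ for real diagonal $\phi$. Such imaginary gauge transformations are familiar from Ref. [9]. Write $\mathcal G_{uv}$ for the $2\times2$ blocks, $\sigma_j$ for the Pauli matrices, and $\|\cdot\|_2$ for the Hilbert-Schmidt norm. Define

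$$\nu_u=i\eta\operatorname{tr}\sigma_3\mathcal G_{uu},\qquad \mathcal N=\operatorname{Tr}\eta^2(A^\dagger A+\eta^2)^{-1}.$$

The real number $\nu_u$ is the difference between the weights at $u$ of right and left near-null vectors. It satisfies $|\nu_u|\le1$ and $\sum_u\nu_u=0$.

The first fact is a variant of the capacity inequalities of Ref. [10], combined with fractional moments [11].

**Lemma 1.** *Let $A$ have fixed off-diagonal entries and independent diagonal entries, with $\sup_{w}\mathbb E|A_{uu}-w|^{-1/2}\le C_0$. For $0<\eta\le1$,*

$$\mathbb E\big[\inf_\phi F_\eta(\phi)-\log|\det A|\big]\le(2C_0+1)|\Omega|\eta^{1/4}.$$

*Proof.* For diagonal matrices $a,a'$ consider

$$\mathsf P(a,a')=\det\begin{pmatrix}a&A\\-A^\dagger&a'\end{pmatrix}=\sum_{|S|=|S'|}a^S{a'}^{S'}|\det A_{S^c,S'^c}|^2. \tag{3}$$

Its value at $a=\eta e^{-2\phi}$, $a'=\eta e^{2\phi}$ is $e^{2F_\eta(\phi)}$. The polynomial $\mathsf P(a,-a')$ is real stable: it has no zero with all variables in the upper half-plane.

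We use three standard properties [10, Sec. 2.1]. Real stability is preserved by $1-\eta\partial_i\partial_j$. It is preserved by setting a variable to zero. A multiaffine real stable $p$ satisfies $\partial_ip\,\partial_jp\ge p\,\partial_i\partial_jp$ at real points.

Write $\mathsf P=\mathsf P_{00}+a_u\mathsf P_{10}+a'_u\mathsf P_{01}+a_ua'_u\mathsf P_{11}$. The third property gives $\mathsf P_{10}\mathsf P_{01}\le\mathsf P_{00}\mathsf P_{11}$. For positive values of the other variables, therefore,

$$\inf_{a_u>0,\ a_ua'_u=\eta^2}\mathsf P\le\big(\sqrt{\mathsf P_{00}}+\eta\sqrt{\mathsf P_{11}}\big)^2\le(1+\eta)(\mathsf P_{00}+\eta\mathsf P_{11}).$$

By the first two properties, $\mathsf P_{00}+\eta\mathsf P_{11}$ has the same stability as $\mathsf P$. Eliminating every site gives

$$\inf_\phi e^{2F_\eta(\phi)}\le(1+\eta)^{|\Omega|}\sum_S\eta^{|S|}|\det A_{S^c,S^c}|^2.$$

Removing the sites of $S$ one at a time, and integrating over the corresponding diagonal entry, gives $\mathbb E|\det A_{S^c,S^c}/\det A|^{1/2}\le C_0^{|S|}$. Hence the last sum, divided by $|\det A|^2$, has a fourth root of mean at most $(1+C_0\eta^{1/4})^{|\Omega|}$. Apply Jensen's inequality. ∎

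The second fact measures the stiffness of $F_\eta$. Third-derivative bounds like the one in its proof also occur in operator scaling [12].

**Lemma 2.** *For every $\phi$ and every $\eta'\ge\eta$,*

$$F_\eta(\phi)-F_\eta(0)\ge\sum_u\nu_u\phi_u+\frac{\eta^2}4\sum_{u,v}\|\mathcal G_{uv}(\eta')\|_2^2\,|\phi_u-\phi_v|-\frac{\mathcal N}4 .$$

*Proof.* Let $Y=\binom A\eta$ and $\Phi=\phi\oplus\phi$, and let $P$ be the orthogonal projection onto the range of $e^\Phi Y$. Since $F_\eta=\frac12\log\det(Y^\dagger e^{2\Phi}Y)-\sum\phi_u$,

$$\partial_uF_\eta=\operatorname{tr}P_{uu}-1,\qquad \partial_u\partial_vF_\eta=-2\|P_{uv}\|_2^2\quad(u\ne v).$$

At $\phi=0$ these equal $\nu_u$ and $-2\eta^2\|\mathcal G_{uv}(\eta)\|_2^2$.

Along a ray $t\phi$, put $\Xi=(1-P)\Phi P$. The second derivative is $2\|\Xi\|_2^2=\sum_{u,v}\|P_{uv}\|_2^2(\phi_u-\phi_v)^2$, and the third is $4\operatorname{Tr}\Phi(\Xi\Xi^\dagger-\Xi^\dagger\Xi)$. If $0\le\phi\le1$, the modulus of the third is at most twice the second. As $\int_0^1(1-t)e^{-2t}dt>\frac14$, we obtain for such $\phi$

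$$F_\eta(\phi)-F_\eta(0)\ge\sum\nu_u\phi_u+\frac{\eta^2}4\sum\|\mathcal G_{uv}(\eta)\|_2^2(\phi_u-\phi_v)^2. \tag{4}$$

The mixed derivatives are nonpositive, so $F_\eta(\phi\vee\phi')+F_\eta(\phi\wedge\phi')\le F_\eta(\phi)+F_\eta(\phi')$. Also $F_\eta$ is unchanged by adding a constant to $\phi$. For general $\phi$ it follows that

$$F_\eta(\phi)-F_\eta(0)\ge\sum_{j\in\mathbb Z}\big[F_\eta(\phi^j)-F_\eta(0)\big],\qquad \phi^j=0\vee(\phi-j)\wedge1 .$$

Apply (4) to each layer. Since $\sum_j(\phi^j_u-\phi^j_v)^2\ge|\phi_u-\phi_v|-\frac12$ and $\eta^2\|\mathcal G\|_2^2=2\mathcal N$, this proves the case $\eta'=\eta$.

If $\phi$ is an indicator function, $\sum\|\mathcal G_{uv}\|_2^2|\phi_u-\phi_v|=\|[\Phi,\mathcal G]\|_2^2$. Moreover $[\Phi,\mathcal G(\eta')]=S[\Phi,\mathcal G(\eta)]S$, where $S=(H-i\eta)(H-i\eta')^{-1}$ is a contraction. Integrating over the level sets of $\phi$ gives the general case. ∎

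We now turn to the Fokker-Planck operator, and set

$$A=z\mu-L/m^2,\qquad z=x+i\epsilon^2s,\qquad \epsilon^2=m^{d-2},\qquad \Lambda^2=1-\Delta/m^2 .$$

All estimates are uniform for $(x,s)$ in a compact subset of $(-\infty,0)\times\mathbb R$. Let $\ell_1\in[m^{-8d},2m^{-8d})$ be a power of two, and put $\ell_2=\ell_1^3$ and $\ell_3=\ell_2^{4d}$. Up to the end of Lemma 6 we work on the torus $\mathbb T$ of side $\ell_3$.

Fourier multipliers are written as functions of $k$, the wavevector being $mk$. Sums over $k$ are replaced by integrals with $\bar dk=d^dk/(2\pi)^d$. The size of $\ell_3$ makes this error smaller than all others.

We write $Y\prec a$ if every moment of $\|Y\|/a$ is $O(m^{-\kappa})$ for every $\kappa>0$. A quantity is *negligible* if it is $\prec m^p$ for every $p$, and an event is *overwhelming* if its complement has negligible probability. The positive exponent $c$ may decrease from line to line. Finally, $\|Y\|_\bullet$ is the largest Euclidean norm of a row of $Y$.

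We need four standard tools.

*(a) Energy and locality.* Let $\nabla$ and $\mathrm{av}$ be the difference and the average along an edge. Incompressibility gives

$$-L=\nabla^\dagger\big(D+\tfrac12|V|\big)\nabla+B,\qquad B=\mathrm{av}^\dagger V\nabla=-\nabla^\dagger V\,\mathrm{av}. \tag{5}$$

Both $L$ and $L^T$ are Markov generators, and they have the same law. Nash's argument [13] gives $\|e^{tL}\|_\bullet\le C(t^{-d/4}+\ell_3^{-d/2})$. For $G_m=(1-L/m^2)^{-1}$ this implies

$$\|G_m\|_\bullet\le Cm^{3/2},\qquad \|G_m^d\|_\bullet\le Cm^{d/2}. \tag{6}$$

Put $\chi=\theta\Lambda^{-2d}$ and

$$R=(x\mu+\chi^2-L/m^2)^{-1}.$$

We fix $\theta$ so large that the Hermitian part of $R^{-1}$ is at least $\Lambda^2/C$. Then $\|\Lambda R\Lambda\|\le C$, and likewise $\|\Lambda G_m\Lambda\|\le C$.

For $d\ge3$, $V$ is the curl of a Gaussian plaquette field of bounded variance. So $-L=\nabla^\dagger\mathsf a\nabla$, where $\mathsf a\prec1$ has finite range. Conjugation by $e^\psi$, with $|\nabla\psi|\le tm$ and $t$ small, changes $\Lambda^{-1}R^{-1}\Lambda^{-1}$ by $O(t(1+\|\mathsf a\|))$. Hence $R$, and similarly $G_m$, is *local*: for every $\kappa>0$ its kernel is negligible beyond distance $m^{-1-\kappa}$. Conjugating $H$ in the same way shows that $\mathcal G(\eta)$ is negligible beyond distance $m^{-d-1}$ when $\eta\ge m^{1/2}\epsilon^2$.

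*(b) Change of domain.* On a cube $Q$ of side $\ell_2$, the covariances of $V$ for $\mathbb Z^d$ and for tori of side at least $\ell_3$ differ by $O(\ell_2/\ell_3)$, by comparing Riemann sums. Taking square roots of the covariance matrices couples the fields so that they differ by $\prec\ell_2^{-d}$ on edges meeting $Q$.

Deleting a row or column changes a bounded monotone singular-value statistic by $O(1)$. It decreases

$$\widetilde F(A)=\tfrac12\log\det(1+A^\dagger A/\eta^2)$$

by an amount between $0$ and $\log(1+\|a\|/\eta)$, where $a$ is the deleted vector. Cutting into cubes therefore shows that, for $\eta\ge m^{1/2}\epsilon^2$, the expectations per site of $\widetilde F$ and of $\mathcal N$ on $\Omega$, $\mathbb T$ and $Q$ agree to $O(m^{3d})$.

*(c) Concentration.* Regard $\mu$ as a Lipschitz function of independent Gaussians. For a matrix $Y$ depending on the Gaussian variables, let $Y'$ be its derivative in the direction of an independent copy, with expectation $\mathbb E'$. Pisier's inequality bounds the moments of $\|Y-\mathbb EY\|$ by those of $\frac\pi2\|Y'\|$. With the noncommutative Khintchine inequality [14], this gives $Y-\mathbb EY\prec a$ whenever the two *deviations* $\|\mathbb E'Y'Y'^\dagger\|^{1/2}$ and $\|\mathbb E'Y'^\dagger Y'\|^{1/2}$ are $\prec a$.

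If $\xi$ is a centred diagonal Gaussian matrix with covariance at most $C$, the Schur product theorem bounds the deviations of $U_1^\dagger\xi U_2$ by $C\|U_1\|\|U_2\|_\bullet$ and $C\|U_1\|_\bullet\|U_2\|$. Using both forms of $B$ in (5), the deviations of $U_1^\dagger B'U_2$ are at most $C$ times

$$\min\big(\|\nabla U_1\|\|U_2\|_\bullet,\ \|U_1\|\|\nabla U_2\|_\bullet\big),\qquad \min\big(\|U_1\|_\bullet\|\nabla U_2\|,\ \|\nabla U_1\|_\bullet\|U_2\|\big). \tag{7}$$

Those of $U_1^\dagger\nabla^\dagger|V|'\nabla U_2$ are at most $C\|\nabla U_1\|\|\nabla U_2\|_\bullet$ and $C\|\nabla U_1\|_\bullet\|\nabla U_2\|$. Also $\|\Lambda^{-1}\|_\bullet\le Cm$, so $\Lambda^{-1}(\mu-1)\Lambda^{-1}\prec m$.

*(d) The Dyson equation.* Let $X$ be a centred Hermitian Gaussian matrix, $\sigma^2=\|\mathbb EX^2\|$, and $v^2$ the norm of the covariance matrix of its entries. If $\operatorname{Im}Z\le-\delta<0$, there is exactly one $M$ with $\operatorname{Im}M>0$ and $M^{-1}+\mathbb E[XMX]=Z$ [15]. It satisfies [16, Theorem 2.8]

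$$\|\mathbb E(Z-X)^{-1}-M\|\le v^2\sigma^2\delta^{-5}. \tag{8}$$

Our first step is to homogenize $R$.

**Lemma 3.** *The effective diffusivity $D_*\in[D,\infty)$ exists. With $R_*=(x+\chi^2-D_*\Delta/m^2)^{-1}$,*

$$R-R_*\prec m^c,\quad \|R\|_\bullet\le Cm^{3/2},\quad \|R\chi\|_\bullet\le Cm^{d/2},\quad \|(R-R_*)\chi\|_\bullet\prec m^{d/2+c}.$$

*The same holds for $R^T$. The first bound also holds with $x=1$ and $\chi=0$.*

*Proof.* Let $J$ project onto $\Lambda\le\Lambda_0$. Since $G_m$ is stochastic, $\|G_mJ\|_\bullet\le C(\Lambda_0m)^{d/2}$. Also $\|\nabla G_m\|\le Cm$. By (c), $J(G_m-\mathbb EG_m)J\prec\epsilon\Lambda_0^{d/2}$, while the remaining blocks are $O(1/\Lambda_0)$. Taking $\Lambda_0=m^{-1/(d+2)}$ gives $G_m-\mathbb EG_m\prec m^c$.

Let $g_m(k)$ be the symbol of $\mathbb EG_m$, which is real. For $m'=m/\sqrt t$ with $t\asymp m^{c/2}$, the identity $G_m=(1-t)G_{m'}G_m+tG_{m'}$ gives

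$$g_m\big(1-(1-t)g_{m'}\big)=tg_{m'}+O_\prec(m^c).$$

Locality and cubic symmetry give $g_{m'}(k)=1-tD(m')k^2+O_\prec(t^2k^4)$, with $0\le D(m')\prec1$. Here $2D(m')/m'^2$ is the averaged second moment of one coordinate under $G_{m'}$. By (a) and (b) we may compute it on $\mathbb Z^d$, killing the walk outside a cube of side $m'^{-2}$, so that it depends only on $m'$. Thus

$$g_m(k)\big(1+D(m')k^2\big)=1+O_\prec\big(m^{c/2}(1+|k|)^4\big).$$

Comparing two admissible values of $m'$ at $|k|\approx1$ gives $|D(m')-D(m'')|\prec m^{c/2}$ for $m'\le m''\le2m'$. So $D(m')$ converges at a power rate to a finite $D_*$, and $g_m(k)\to(1+D_*k^2)^{-1}$. By (a) and (b), this is the assertion about $X_t$.

The energy bound gives $|g_m|\le C/\Lambda^2$ and $\operatorname{Re}G_m\le(1-D\Delta/m^2)^{-1}$. Therefore $D_*\ge D$, and $G_m-G_*\prec m^c$ with $G_*=(1-D_*\Delta/m^2)^{-1}$.

Put $Y=x\mu+\chi^2-1$ and $\bar Y=\mathbb EY$. The first bound follows from

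$$R-R_*=(1-RY)(G_m-G_*)(1-\bar YR_*)-R(Y-\bar Y)R_* .$$

The second follows from $R=G_m(1-YR)$ and (6).

If $\psi=R\chi f$ and $\|f\|=1$, then $|\psi|\le CG_m|\psi|+Cm^{d/2}$ pointwise. Iterating $d$ times and using (6) proves the third bound. The equation for $R$ then gives $\|LR\chi\|_\bullet\le Cm^{2+d/2}$.

Finally take $m'=m^{1-c/d}$ and $G=G_{m'}^d$, and write

$$(R-R_*)\chi=(1-G)R\chi+G(R-R_*)\chi+(G-1)R_*\chi .$$

Since $1-G=-\sum_{j=1}^dG_{m'}^jL/m'^2$, the first term has row norm $O((m/m')^2m^{d/2})$. By (6) the second has row norm $\prec m'^{d/2}m^c$. By locality the third has row norm $\prec\|\nabla R_*\chi\|_\bullet/m'\le C(m/m')m^{d/2}$. ∎

We can now eliminate the short wavelengths. Define

$$K=\chi R\chi,\qquad \mathfrak e=1-\mathbb EK,\qquad \beta=\chi R_*,\qquad k_0^2=|x|/D_* .$$

The multiplier $\mathfrak e$ is real, because $K^T$ has the law of $K$. The kernel of $\mathbb EK-\chi^2R_*$ is local and has $\ell^2$ norm $\prec m^{d/2+c}$. Its Fourier series therefore has every $k$-derivative $O(m^c)$.

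On bounded sets, $\mathfrak e$ and $\beta$ are consequently within $O(m^c)$, in every $C^j$, of the radial functions

$$\mathfrak e_0=\frac{a}{a+\chi_0^2},\qquad \beta_0=\frac{\chi_0}{a+\chi_0^2},\qquad\text{where } a=x+D_*k^2,\quad \chi_0=\theta(1+k^2)^{-d}.$$

Away from the shell $|k|=k_0$, $|\mathfrak e|$ is bounded below. On the shell, $\mathfrak e_0/\beta_0^2=a(1+a/\chi_0^2)$ vanishes and has the same gradient as $a$.

Set $\mathcal R=(H+\chi^2\sigma_1-i\eta)^{-1}$ and $T=\sigma_1+\chi\mathcal G\chi$. The resolvent identity gives

$$\mathcal G=\mathcal R+\mathcal R\chi\sigma_1T\sigma_1\chi\mathcal R,\qquad T^{-1}=\sigma_1-\sigma_1\chi\mathcal R\chi\sigma_1,\qquad \|T\|\le C/\eta. \tag{9}$$

**Lemma 4.** *Let $0<\eta\le m^{-1/4}\epsilon^2$ and $w^2=|\mathfrak e|+\epsilon^2+\eta$. Put $W=-iB/m^2$, $X=\beta W\beta\sigma_2$ and $Z_0=\mathfrak e\sigma_1-\beta^2(\epsilon^2s\sigma_2+i\eta)$. Then*

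$$w^{-1}(T^{-1}-Z_0+X)w^{-1}\prec m^c. \tag{10}$$

*Moreover $\mathcal R\chi\sigma_1-\beta\prec m^c$, $\|\beta w^{-1}\|_\bullet\prec m^{d/2}$ and $\|(\mathcal R\chi\sigma_1-\beta)w^{-1}\|_\bullet\prec m^{d/2+c}$. The corresponding bounds hold for $\sigma_1\chi\mathcal R$ and its columns.*

*Proof.* A row $f$ of a local matrix has $\|f\|_{\ell^1}\prec m^{-d/2}\|f\|$, up to a negligible error. The integral of $w^{-2}$ near the shell is $O(\log(1/m))$. Hence multiplication by $w^{-1}$ preserves our row bounds for local matrices.

Let $U$ be $R\chi w^{-1}$ or $R^T\chi w^{-1}$, and write $U=U_*+E$ with $U_*=\beta w^{-1}$. By Lemma 3,

$$\|U\|\prec1/\epsilon,\quad \|\nabla U\|+\|\nabla E\|\prec m/\epsilon,\quad \|E\|\prec m^c/\epsilon,$$
$$\|U\|_\bullet\prec m^{d/2},\quad \|\nabla U_*\|_\bullet\prec m^{d/2+1},\quad \|E\|_\bullet+\|\nabla U\|_\bullet\prec m^{d/2+c}.$$

Apply (c) to $w^{-1}(K+\beta B\beta/m^2)w^{-1}$. In its derivative, the terms $U_*^\dagger B'U_*$ cancel. What remains is $m^{-2}$ times terms of the forms

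$$E^\dagger B'U_*,\qquad U_*^\dagger B'E,\qquad E^\dagger B'E,\qquad U^\dagger\nabla^\dagger|V|'\nabla U,$$

together with $U^\dagger\mu'U$. By (7) and the preceding bounds, every deviation is $\prec m^{d/2-1+c}/\epsilon=m^c$. Thus

$$w^{-1}(K-\mathbb EK+\beta B\beta/m^2)w^{-1}\prec m^c. \tag{11}$$

Finally, with $\mathcal R_0=\begin{pmatrix}0&R^T\\R&0\end{pmatrix}$ we have

$$\mathcal R=\mathcal R_0+\mathcal R_0(\epsilon^2s\mu\sigma_2+i\eta)\mathcal R. \tag{12}$$

Insert this in (9). In the first-order term, replacing $\mathcal R_0\chi\sigma_1$ by $\beta$ and $\mu$ by $1$ costs $\prec m^c(\epsilon^2+\eta)$. The second-order remainder is smaller. With (11) this proves (10).

The last term of (12), multiplied by $\chi w^{-1}$, has row norm at most $Cm^{3/2}(\epsilon^2+\eta)^{1/2}\le Cm^{d/2+3/8}$. The other assertions follow. ∎

The perturbation in (10) is Gaussian and has the bare strength $\Gamma$. For a multiplier $f$,

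$$\mathbb E[WfW](k)=\Gamma\epsilon^2\int\bar dp\ \Pi(k,p)f(p). \tag{13}$$

Here $\Pi$ is the squared length of the component of $m^{-1}\sin(m(k+p)/2)$ orthogonal to $\sin(m(k-p)/2)$, the sines being taken componentwise. It is at most $(|k|+|p|)^2$, and tends to $\Pi_0=|k\wedge p|^2/|k-p|^2$. On the shell, the average of $\Pi_0$ over $p$ is $k_0^2/2$.

From now on we use

$$\eta=\epsilon^2/\log^2(1/m),\qquad \eta'=m^{-\kappa}\epsilon^2,\qquad \rho_0(x)=\int\bar dk\,\delta(x+D_*k^2),$$

with $\kappa>0$ small. Note that $y_B=\pi\Gamma\rho_0k_0^2$ and $\rho=\rho_0/(2y_B)$. There are unique $r>y_B/2$ and $|\vartheta|<\pi/2$ with

$$\eta/\epsilon^2=(r-y_B/2)\cos\vartheta,\qquad s=(r+y_B/2)\sin\vartheta. \tag{14}$$

This is the SCBA equation of Ref. [2] for incompressible flow.

**Lemma 5.** *For every site $u$,*

$$\mathcal G_{uu}(\eta)=\big(R_{uu}+O(m^d)\big)\sigma_1+\pi\rho_0m^d(i\cos\vartheta-\sigma_2\sin\vartheta)+O_\prec(m^{d+c}). \tag{15}$$

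*Proof.* We first obtain an a priori bound, using a weighted estimate of the kind in Ref. [6]. Let $w'$ be the weight at $\eta'$, and put $T_1=(\mathfrak e\sigma_1-i\eta'\beta^2)^{-1}$. Then $\|w'T_1w'\|\le C$. By (13), $w'^{-1}Xw'^{-1}\prec m^{\kappa/2}$. So for $\kappa$ small, (10) gives

$$w'\big(T(\eta')-T_1\big)w'\prec m^{\kappa/2}. \tag{16}$$

The difference $T(\eta)^{-1}-T(\eta')^{-1}$ is $O(\eta')$. Expanding twice and using $\|T(\eta)\|\le C/\eta$ gives $w'T(\eta)w'\prec\eta'/\eta$. Since $\kappa$ is arbitrary, $wTw\prec1$ at $\eta$.

Fix $\varsigma=m^{c/10}$ and $\delta=\varsigma^{1/10}$. Obtain $X^\sharp$ from $X$ by a smooth radial cutoff on the momentum transfer $q$, equal to $0$ for $|q|\le\varsigma$ and to $1$ for $|q|\ge2\varsigma$. Let $\Pi^\sharp$ and $\Pi_0^\sharp$ be the resulting kernels. By (13), $w^{-1}(X-X^\sharp)w^{-1}\prec\varsigma$.

The matrix $\widetilde X=w^{-1}X^\sharp w^{-1}$ has $\sigma\prec1$. Different transfers $\pm q$ give independent, Hilbert-Schmidt orthogonal pieces, so

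$$v^2\le C\epsilon^2\sup_{|q|\ge\varsigma}\int\bar dk\ \Pi(k,k+q)\,\frac{\beta^2(k)\beta^2(k+q)}{w^2(k)w^2(k+q)} .$$

The region where $|\mathfrak e(k)|$ or $|\mathfrak e(k+q)|$ exceeds $\varsigma^2$ contributes $\prec\epsilon^2/\varsigma^2$. In the remaining region, both $k$ and $k+q$ lie within $C\varsigma^2$ of the shell. This confines the direction of $k$ to a set of measure $O(\varsigma)$. Integrating $w^{-2}(k)$ radially and using $w^{-2}(k+q)\le\epsilon^{-2}$, we obtain $v^2\prec\varsigma$.

Next we construct an exact solution of a nearby Dyson equation. For $|k|=k_0$ let

$$\lambda=\Gamma\ \mathrm{p.v.}\!\int\bar dp\ \Pi_0^\sharp(k,p)\,\beta_0^2(p)/\mathfrak e_0(p).$$

This is independent of the direction of $k$, and is $O(\log(1/m))$. Define

$$M_0^{-1}=(\mathfrak e+\epsilon^2\lambda\beta^2)\sigma_1-\epsilon^2\beta^2r(\sigma_2\sin\vartheta+i\cos\vartheta),\qquad M^{-1}=M_0^{-1}-i\delta w^2 .$$

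Then $wM_0w\prec1$ and $w(M-M_0)w\prec\delta$. With $\tilde a=\mathfrak e/\beta^2+\epsilon^2\lambda$,

$$\beta^2M_0=\frac{\tilde a\sigma_1+\epsilon^2r(i\cos\vartheta-\sigma_2\sin\vartheta)}{\tilde a^2+\epsilon^4r^2}.$$

Use $\tilde a$ as the radial coordinate near the shell. For a function $f$ of at most quadratic growth, with Lipschitz norm $\mathrm{Lip}f$ near the shell, the Plemelj formula gives

$$\int\bar dp\,f\beta^2M_0=\sigma_1\,\mathrm{p.v.}\!\int\bar dp\,\frac{f\beta_0^2}{\mathfrak e_0}+\pi\rho_0\bar f\,(i\cos\vartheta-\sigma_2\sin\vartheta)+O_\prec\big(m^c(1+\mathrm{Lip}f)\big). \tag{17}$$

Here $\bar f$ is the average over the shell.

Take $f=\Pi^\sharp(k,\cdot)$, for which $\mathrm{Lip}f\le C/\varsigma$. For $k$ within $\varsigma^3$ of the shell, we find

$$\mathbb E[X^\sharp MX^\sharp]=\epsilon^2\beta^2\Big[-\lambda\sigma_1+\frac{y_B}2(i\cos\vartheta-\sigma_2\sin\vartheta)+O_\prec(\delta)\Big].$$

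For other $k$, the left side is $\prec\epsilon^2$, while $w^2\ge\varsigma^3/C$.

Put $Z=M^{-1}+\mathbb E[X^\sharp MX^\sharp]$. By (14), $Z-Z_0+i\delta w^2$ is $\prec\epsilon^2\delta$ near the shell and $\prec\epsilon^2$ elsewhere. Near the shell this error is dominated by $\eta\beta^2$, and elsewhere by $\delta w^2/2$. Hence

$$\operatorname{Im}Z\le-\delta w^2/2,\qquad w^{-1}(Z-Z_0)w^{-1}\prec\delta .$$

By construction, $wMw$ solves the Dyson equation for $\widetilde X$ at $w^{-1}Zw^{-1}$. Equation (8) bounds its difference from $\mathbb E\,w(Z-X^\sharp)^{-1}w$ by $\prec\varsigma\delta^{-5}$. Matrix elements of $w(Z-X^\sharp)^{-1}w$ between unit vectors have Gaussian Lipschitz constant at most $Cv\delta^{-2}\prec\delta^3$. Finally, (10) and $wTw\prec1$ give $w\big(T-(Z-X^\sharp)^{-1}\big)w\prec\delta$.

Therefore every deterministic matrix element of $w(T-M_0)w$ between unit vectors is $\prec\delta$. Insert this in (9) and use Lemma 4. By (12), the entries of $\mathcal R-\mathcal R_0$ are $O(\epsilon^2m^3)=O(m^{d+1})$. Equation (17) with $f=1$ now gives (15). ∎

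In particular,

$$\nu_u\prec\eta m^{d+c},\qquad \mathbb E\mathcal N\le C|\mathbb T|m^d\eta,\qquad \|\mathcal G\|_\bullet^2\prec m^d/\eta\prec m^2. \tag{18}$$

We now fix $\kappa<1/(4d)$ smaller than this exponent $c$ and small enough for (16). Let $\ell_0$ be a power of two comparable to $1/(m\eta')$. To use Lemma 2 we need a lower bound on the stiffness.

**Lemma 6.** *With overwhelming probability, for every cube $Q_0$ of side $2\ell_0$ and every $u\in Q_0$, at least three quarters of the sites $v\in Q_0$ satisfy*

$$\|\mathcal G_{vu}(\eta')\|_2^2\ge C^{-1}m^d/(\eta'\ell_0^d).$$

*Proof.* By (9), (16), Lemma 4 and $\|\mathcal R\|_\bullet\le Cm^{3/2}$, every column of $\mathcal G(\eta')-\beta^2T_1$ has squared norm $o(m^d/\eta')$, with overwhelming probability. By Chebyshev's inequality it suffices to prove the bound for $\beta^2T_1$ at seven eighths of the sites.

The diagonal entries of this multiplier are $i\eta'/(\hat a^2+\eta'^2)$, where $\hat a=\mathfrak e/\beta^2$. Restricting smoothly to a small fixed neighbourhood of the shell changes the kernel by $O(\eta'm^{d/2})$ in $\ell^2$.

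The level surfaces of $\hat a$ are even, and close to spheres in every $C^j$. Let $h_t$ be the support function of $\{\hat a\le t\}$, and put $\xi=m(v-u)$. For $|\xi|\asymp1/\eta'$ and $t=O(\eta')$,

$$h_t(\xi)=h_0(\xi)+t|\xi|/(2D_*k_0)+o(1).$$

Apply stationary phase on each surface [17], and integrate in $t$ against $\eta'/(t^2+\eta'^2)$. The range $|t|\gg\eta'$ is controlled by the uniform bound $C|\xi|^{-(d-1)/2}$ on the surface integrals. The kernel is then $i$ times

$$m^d|\xi|^{-(d-1)/2}\Big[C_1e^{-\eta'|\xi|/(2D_*k_0)}\cos\Big(h_0(\xi)-\frac{(d-1)\pi}4\Big)+o(1)\Big],\qquad C_1>0 .$$

The square of the prefactor is comparable to $m^d/(\eta'\ell_0^d)$. On each unit cube in this range of $\xi$, $h_0$ is within $o(1)$ of an affine function of slope $k_0$. So, for a small enough constant $c_1$, the sites with $|u-v|<c_1\ell_0$ or $|\cos|<c_1$ make up less than one eighth of $Q_0$. ∎

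The stiffness now absorbs the imbalance $\nu$. Let $Q\subset\Omega$ be a cube of side $\ell_2$, and let $A^Q$ be the principal submatrix. Divide $Q$ into cubes of side $\ell_1$, and let $\partial Q$ be the union of those touching its boundary. Call $Q$ *good* if, for all $\phi$,

$$\widetilde F(A^Q_\phi)\ge\widetilde F(A^Q)-\tfrac14\mathcal N^Q-m^{2d}\|\nabla\phi\|_{\ell^1(Q)}-C\ell_1\|\nabla\phi\|_{\ell^1(\partial Q)}. \tag{19}$$

**Lemma 7.** *The cube $Q$ is good with overwhelming probability.*

*Proof.* For deterministic $\varphi$, the derivative of $\sum\varphi_u\nu_u$ is $-i\eta\operatorname{Tr}(\varphi\sigma_3\mathcal GH'\mathcal G)$. On $Q$, this sum has mean zero because $A^Q$ and its transpose have the same law. Its Lipschitz constant is at most $C\eta^{-1}m^{-2}\|\varphi\|$, so

$$\sum\varphi_u\nu^Q_u\prec m^{-d}\|\varphi\|. \tag{20}$$

On $\mathbb T$ the mean is again zero, and we can do better. From $\mathcal G=\mathcal R+\mathcal R\chi\sigma_1\chi\mathcal G$ and (18), the columns of $\nabla\mathcal G$ and $\nabla\mathcal G^\dagger$ have norm $\prec m^2$. Each advection or conductance term in $H'$ contains a gradient. Cauchy-Schwarz therefore bounds the deviation of the derivative by $\prec\eta m^{-2}\cdot m\cdot m^2\|\varphi\|$. The term from $\mu'$ is smaller. Thus

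$$\sum\varphi_u\nu_u\prec\eta m\|\varphi\|. \tag{21}$$

Outside $\partial Q$, (a) and (b) identify the entries of $\mathcal G^Q$ with those on $\mathbb T$, up to $\prec m^{-2d}\ell_2^{-d}$. This is far below all scales used here. So the bound on $\nu$ in (18), Lemma 6, and (21) for averages over cubes all hold there.

Let $\phi^{(l)}$ and $\nu^{(l)}$ denote averages over dyadic subcubes of side $l$. We estimate $\sum\nu^Q_u\phi_u$ in three parts.

First, (20) and the $\ell^1$ Poincaré inequality give

$$\Big|\sum\nu^Q\phi^{(\ell_1)}\Big|\le\sum_{\ell_1\le l<\ell_2}\|\nu^{(l)}\|_\infty\|\phi^{(l)}-\phi^{(2l)}\|_{\ell^1}\prec m^{-d}\ell_1^{1-d/2}\|\nabla\phi\|_{\ell^1(Q)} .$$

The coefficient is at most $m^{3d}$.

Second, on $\partial Q$ the bound $|\nu|\le1$ controls the contribution of $\phi-\phi^{(\ell_1)}$ by the last term of (19).

Third, let $Q_1$ be an interior cube of side $\ell_1$. Put

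$$\mathcal O=\sum_{Q_0}\sum_{u\in Q_0}|\phi_u-\bar\phi_{Q_0}|,$$

where $Q_0\subset Q_1$ runs over cubes of side $2\ell_0$ aligned with the $\ell_0$-grid, and $\bar\phi_{Q_0}$ is the average. On $Q_1$ we have $\|\phi-\phi^{(\ell_0)}\|_{\ell^1}\le C\mathcal O$. The Poincaré inequality on the coarse grid gives $\|\phi^{(l)}-\phi^{(2l)}\|_{\ell^1}\le C(l/\ell_0)\mathcal O$ for $\ell_0\le l<\ell_1$. By (18) and (21),

$$\Big|\sum_{Q_1}\nu^Q(\phi-\phi^{(\ell_1)})\Big|\prec\eta\big(m^{d+c}+m\ell_0^{-d/2}\big)\mathcal O,\qquad m\ell_0^{-d/2}\le m^{d+1/2}. \tag{22}$$

By Lemma 6, any two sites of $Q_0$ are both joined with large weight to at least half of $Q_0$. The triangle inequality and the bounded overlap of the cubes $Q_0$ give

$$\eta^2\sum_{u,v\in Q_1}\|\mathcal G^Q_{uv}(\eta')\|_2^2|\phi_u-\phi_v|\ge C^{-1}\eta m^d(\eta/\eta')\,\mathcal O .$$

As $\eta/\eta'=m^\kappa/\log^2(1/m)$, our choice of $\kappa$ makes this dominate (22). Only polynomially many random bounds were used, and none depends on $\phi$. Lemma 2 now gives (19). ∎

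With these estimates we can remove the regularization on the full system $\Omega$.

**Lemma 8.** $\quad0\le\mathbb E\big[F_\eta(0)-\log|\det A|\big]\le C|\Omega|m^d\epsilon^2/\log(1/m)$, *and the bracket is nonnegative for every realization.*

*Proof.* Write $F^*(\eta)=\inf_\phi F_\eta(\phi)$. In the infimum we may assume $F_\eta(\phi)\le F_\eta(0)$.

Choose a family of well-separated edges $(u,v)$, oriented so that $\phi_u\ge\phi_v$. The submatrix of $A_\phi$ with these rows $u$ and columns $v$ is diagonal, and $|A_{uv}|\ge D/m^2\ge\eta$. Boundedly many such families cover all edges. Monotonicity of $\widetilde F$ under taking submatrices gives

$$\|\nabla\phi\|_{\ell^1}\le C\widetilde F(A_\phi)\le C\widetilde F(A),\qquad \mathbb E\widetilde F(A)\le C|\Omega|\log(1/m).$$

Place in $\Omega$ a grid of cubes $Q$ of side $\ell_2$, separated by walls one site thick. Monotonicity also gives $\widetilde F(A_\phi)\ge\sum_{Q\ \rm good}\widetilde F(A^Q_\phi)$.

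Apply (19), and average over all shifts of the grid. An edge lies in some $\partial Q$ for a fraction $O(\ell_1/\ell_2)$ of the shifts. The gradient terms therefore total at most $C(m^{2d}+\ell_1^2/\ell_2)\widetilde F(A)$, and the resulting lower bound is independent of $\phi$. By (b), (18) and Lemma 7,

$$\mathbb E\big[F_\eta(0)-F^*(\eta)\big]\le C|\Omega|m^d\eta. \tag{23}$$

By (3), $F_\eta(\phi)$ is jointly convex in $(\log\eta,\phi)$. So $F^*$ is convex in $\log\eta$. Also $F^*(2\eta)\le F_{2\eta}(0)\le F_\eta(0)+\frac32\mathcal N$. For $\eta_0=m^{8d}$, convexity yields

$$F_\eta(0)-F^*(\eta_0)\le C\log(1/m)\big[F_\eta(0)-F^*(\eta)+\mathcal N\big].$$

Condition on $V$ and apply Lemma 1 at $\eta_0$. The diagonal entries $z\mu_u-L_{uu}/m^2$ satisfy its hypothesis because $b>0$. It gives $\mathbb E[F^*(\eta_0)-\log|\det A|]\le C|\Omega|m^{2d}$. Combine this with (23) and (18). ∎

*Proof of the Theorem.* Write $z_j=\omega_j/m^2=x_j+i\epsilon^2s_j$. For $f\in C_c^\infty((-\infty,0)\times\mathbb R)$, Girko's formula reads

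$$\frac1{m^d|\Omega|}\sum_jf(x_j,s_j)=\frac1{2\pi m^d}\int dx\,ds\,\big(\epsilon^2f_{xx}+\epsilon^{-2}f_{ss}\big)\frac{\log|\det A|}{|\Omega|}. \tag{24}$$

Lemma 8 lets us replace $\log|\det A|$ by $F_\eta(0)$, with an error tending to zero in mean. The Gaussian Lipschitz constant of $F_\eta(0)/|\Omega|$ is at most $C\eta^{-1}m^{-2}|\Omega|^{-1/2}$. By this and (b), we may replace it by the deterministic torus value $\bar F=\mathbb EF_\eta(0)/|\mathbb T|$.

Since $F_\eta(0)=\frac12\log|\det(H-i\eta)|$, Lemma 5 gives

$$\partial_s\bar F=\epsilon^2m^d\big(\pi\rho_0\sin\vartheta+o(1)\big),\qquad \partial_x\bar F=\mathbb E[\mu_0R_{00}]+O(m^d).$$

The $x$-derivative of $\mathbb E[\mu_0R_{00}]$ is $O(m^3)$, by Lemma 3. So the term $f_{xx}$ contributes $O(\epsilon^2m^{3-d})=O(m)$ to (24).

By (14), $\sin\vartheta$ tends to $s/y_B$ for $|s|<y_B$, and to $\operatorname{sign}s$ otherwise. Integrating by parts in $s$, we find that (24) converges in mean to

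$$\int_{|s|<y_B(x)}dx\,ds\ \frac{\rho_0(x)}{2y_B(x)}f=\int_{|s|<y_B(x)}dx\,ds\ \rho(x)f. \tag{25}$$

It remains to show that no mass escapes from compact sets. Put $S=(1-\mu^{-1/2}L\mu^{-1/2}/m^2)^{-1}$, which is a contraction. Weyl's inequality gives

$$\sum_j|1-z_j|^{-2d}\le\operatorname{Tr}(S^\dagger S)^d .$$

The right side is a bounded monotone singular-value statistic of $S^{-1}$. As in (b), its expectation per site can be computed on $\mathbb T$.

There $S=\mu^{1/2}R\mu^{1/2}$, with $x=1$ and $\chi=0$. Lemma 3 and $\Lambda^{-1}(\mu-1)\Lambda^{-1}\prec m$ show that the ordered eigenvalues of $S^\dagger S$ and of $R_*^2$ differ by $\prec m^c$. The energy bound gives $\operatorname{Tr}(S^\dagger S)^{d-1}\le C|\mathbb T|m^d$. Hence

$$\limsup_{m\to0}\frac{\mathbb E\sum_j|1-z_j|^{-2d}}{m^d|\Omega|}\le\int\frac{\bar dk}{(1+D_*k^2)^{2d}}=\int_{-\infty}^0\frac{\rho_0(x)\,dx}{(1-x)^{2d}} .$$

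The limit (25) already accounts for the whole right side. Thus the expected weighted mass outside a sufficiently large compact subset of $(-\infty,0)\times\mathbb R$ is arbitrarily small. On $|z|\le1$ the weight is bounded below, and the limit gives no mass to the line $x=-1$. The convergence therefore extends to the stated functions and region. Every estimate was uniform in $N\ge m^{-100d^2}$. ∎

The proof shows why $D$ is renormalized while $\Gamma_1$ is not. Fluctuations at short wavelengths change the gradient of a slow mode by a relative amount of order one, and this produces $D_*$. Their effect on the mode itself is small. Incompressibility allows the gradient in the scattering amplitude to be moved onto whichever factor is smooth, as in (7), and the bare amplitude survives in (11).

The theorem concerns the density of eigenvalues, and does not exclude a vanishing fraction outside the wedge. The random pore volumes are needed only for Lemma 1, and the limit does not depend on their spread. The case $b=0$, the continuum operator, compressible flows and the critical dimension $d=2$ are not covered.

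[1] J. T. Chalker and Z. J. Wang, Phys. Rev. Lett. **79**, 1797 (1997).

[2] J. T. Chalker and Z. J. Wang, Phys. Rev. E **61**, 196 (2000); cond-mat/9906299.

[3] V. L. Girko, Theory Probab. Appl. **29**, 694 (1985); J. Feinberg and A. Zee, Nucl. Phys. B **504**, 579 (1997).

[4] W. Tarnowski, D. Chruściński, S. Denisov and K. Życzkowski, arXiv:2612.42745, Appendix C.

[5] G. Kozma and B. Tóth, Ann. Probab. **45**, 4307 (2017); B. Fehrman, arXiv:2006.16892; B. Tóth, arXiv:2602.16479.

[6] A. Black, R. Drogin and F. Hernández, arXiv:2506.06468. For earlier weighted bounds, see W. Schlag, C. Shubin and T. Wolff, J. Anal. Math. **88**, 173 (2002).

[7] I. Ya. Goldsheid and B. A. Khoruzhenko, Phys. Rev. Lett. **80**, 2897 (1998).

[8] Y. Han, arXiv:2609.01295.

[9] N. Hatano and D. R. Nelson, Phys. Rev. Lett. **77**, 570 (1996). For minimization over constant gauge fields, see H.-Y. Wang, F. Song and Z. Wang, Phys. Rev. X **14**, 021011 (2024).

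[10] N. Anari and S. Oveis Gharan, arXiv:1702.02937, building on work of Gurvits, Borcea and Brändén.

[11] M. Aizenman and S. Molchanov, Commun. Math. Phys. **157**, 245 (1993).

[12] Z. Allen-Zhu, A. Garg, Y. Li, R. Oliveira and A. Wigderson, Proc. STOC (2018).

[13] J. Nash, Amer. J. Math. **80**, 931 (1958).

[14] G. Pisier, in Lecture Notes in Math. **1206** (Springer, 1986), Theorem 2.2; *Introduction to Operator Space Theory* (Cambridge, 2003), Sec. 9.8.

[15] J. W. Helton, R. Rashidi Far and R. Speicher, Int. Math. Res. Not. (2007), rnm086.

[16] A. S. Bandeira, M. T. Boedihardjo and R. van Handel, Invent. Math. **234**, 419 (2023); arXiv:2108.06312.

[17] L. Hörmander, *The Analysis of Linear Partial Differential Operators I* (Springer, 1983), Sec. 7.7.
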